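# Constructing Matrices with Prescribed Minimal Annihilating Polynomials via Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal annihilating polynomials of the unit vectors are the starting point of several exact algorithms for eigenproblems. The inverse question is answered here: which lists of $n$ monic nonconstant polynomials arise in this way from an $n\times n$ matrix? A criterion is given for every field and every similarity class. When the class is left free and the polynomials are given in factored form, the question is decided by bipartite matching over an algebraically closed field and by general matching over a real closed field, and it is NP-complete over every other field. Over the rationals, it is decided in polynomial time if all degrees are at most four, and it is NP-complete once degree five is allowed.

## 1. Introduction

Many computations in exact linear algebra begin by finding the polynomial of least degree that annihilates a vector under a matrix $A$. Such polynomials are used for sparse linear systems (Wiedemann, 1986), minimal polynomials (Neunhöffer and Praeger, 2008) and the Frobenius form (Neiger et al., 2024).

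Tajima et al. (2018a) gave an algorithm that calculates the minimal annihilating polynomials $\pi_{A,1},\ldots,\pi_{A,n}$ of all the unit vectors, and observed that this list is rich in information about $A$. They went on to apply it to eigenvectors, generalized eigenspaces and the structure of Jordan blocks (Tajima et al., 2018b, 2022, 2025). All of this work passes from the matrix to the list. Inverse problems have been solved for other data, such as the diagonal in a similarity class (Fillmore, 1969) and the eigenstructure of polynomial matrices (De Terán et al., 2015; Baragaña et al., 2025). We know of no earlier treatment of the inverse problem for the list.

In this paper we determine which lists occur. We give a criterion for each similarity class over each field, in which the field with two elements has an obstruction of its own. If the class is not prescribed, then for monic nonconstant polynomials in factored form there are three cases.

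1. Over an algebraically closed field, a list occurs if and only if, for every $s$, deleting any $s$ entries lowers the degree of the least common multiple by at most $s$.
2. Over a real closed field, the problem is solved by a matching in a general graph, and it contains the perfect matching problem.
3. Over every other field, the problem is NP-complete.

Over $\mathbb Q$, the change from polynomial time to NP-completeness takes place between degrees four and five. We also show that it is coNP-complete to decide whether a rational matrix is determined up to similarity by its list.

The main step is to translate the problem into a packing problem whose pieces have the degrees of the irreducible factors as their sizes. The tools are classical. We use the theorems of Hall (1935) and Rado (1942), and the link between matchings and nonsingular matrices (Edmonds, 1967). The contrast between pieces of size two and three is familiar from graph factors (Lovász, 1972; Kirkpatrick and Hell, 1983; Cornuéjols, 1988), and our reductions follow that tradition.

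The sections are arranged in the following way. Section 2 fixes notation and treats a prescribed similarity class. Section 3 introduces packings and gives a decision algorithm. Section 4 proves the classifications by field and by degree. Section 5 considers uniqueness, and the effect of prescribing the polynomials of the row vectors too.

## 2. The minimal annihilating polynomials in a similarity class

Let $\mathbb K$ be any field, and put $[n]=\{1,\ldots,n\}$. For $A\in\mathbb K^{n\times n}$, write $\chi_A$ and $\pi_A$ for the characteristic and minimal polynomials. For $\boldsymbol v\in\mathbb K^n$, let $\pi_{A,\boldsymbol v}\in\mathbb K[\lambda]$ be the monic polynomial $p$ of least degree with $p(A)\boldsymbol v=\boldsymbol 0$. For the unit vector $\boldsymbol e_j$ we write $\pi_{A,j}$. For invertible $P$,

$$\pi_{P^{-1}BP,\,j}=\pi_{B,P\boldsymbol e_j}.\tag{1}$$

**Definition 1.** A *list* is a sequence $\boldsymbol p=(p_1,\ldots,p_n)$ of monic nonconstant polynomials in $\mathbb K[\lambda]$. A matrix $A\in\mathbb K^{n\times n}$ *realizes* $\boldsymbol p$ if $\pi_{A,j}=p_j$ for every index $j\in[n]$.

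For $J\subseteq[n]$, let $p_J=\operatorname{lcm}\{p_j\mid j\in J\}$, with $p_\emptyset=1$. Write

$$p_{[n]}=f_1^{l_1}\cdots f_q^{l_q},\qquad p_j=f_1^{r_{1,j}}\cdots f_q^{r_{q,j}},\qquad d_i=\deg f_i,$$

where the $f_i$ are distinct, monic and irreducible, and $l_i=\max_j r_{i,j}\ge1$. We call the numbers $d_i$ and $r_{i,j}$ the *table* of the list. Unless stated otherwise, the input of a decision problem is a table, promised to come from a list over $\mathbb K$, and time is counted in bit operations.

If $A$ realizes $\boldsymbol p$, then $\pi_A=p_{[n]}$. For a matrix with this minimal polynomial, let $w_{i,k}$ be the number of elementary divisors divisible by $f_i^k$. Then

$$w_{i,1}\ge\cdots\ge w_{i,l_i}\ge1,\qquad \sum_{i=1}^q\sum_{k=1}^{l_i}d_iw_{i,k}=n.\tag{2}$$

An integer array $w$ satisfying (2) is called a *type*. Types correspond bijectively to the similarity classes with minimal polynomial $p_{[n]}$. The exponent of $f_i$ in the characteristic polynomial is $m_i=\sum_k w_{i,k}$.

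We fix a matrix $B_w$ of type $w$. Take the direct sum of the modules $\mathbb K[\lambda]/(f_i^s)$ over the elementary divisors. In each summand use the basis

$$\lambda^t f_i^{\,s-k}\qquad(0\le t<d_i,\ 1\le k\le s),$$

and give the corresponding coordinate the *label* $(i,k)$. Let $B_w$ be the matrix of multiplication by $\lambda$. Exactly $d_iw_{i,k}$ coordinates have the label $(i,k)$.

**Lemma 1.** *The exponent of $f_i$ in $\pi_{B_w,\boldsymbol v}$ is the largest $k$ such that $\boldsymbol v$ has a nonzero coordinate with label $(i,k)$. It is zero if there is no such $k$.*

*Proof.* An element of $\mathbb K[\lambda]/(f_i^s)$ has a unique expression $\sum_{k=1}^s c_kf_i^{s-k}$ with $\deg c_k<d_i$. It is annihilated by $f_i^r$ exactly when $c_k=0$ for all $k>r$. Now take the least common multiple over the summands. ∎

Call a coordinate with label $(i,k)$ *allowed* for the index $j$ if $k\le r_{i,j}$. Let $G_w$ be the bipartite graph joining each index to its allowed coordinates. By Lemma 1, $\ker p_J(B_w)$ is spanned by the unit vectors of the neighbours of $J$. The number of these neighbours is

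$$\nu_w(J)=\dim\ker p_J(B_w)=\sum_{(i,k):\ f_i^k\mid p_J}d_iw_{i,k}.$$

By Hall's theorem, $G_w$ has a perfect matching if and only if $|J|\le\nu_w(J)$ for all $J$. The next algorithm turns such a matching into a matrix.

---

**Algorithm 1.** Constructing a matrix with given unit minimal annihilating polynomials

**Input:** a factored list $\boldsymbol p$; a type $w$; a perfect matching of $G_w$; an element $\gamma\in\mathbb K\setminus\{0,1\}$.

**Output:** a matrix of type $w$ realizing $\boldsymbol p$.

1. Number the coordinates so that index $j$ is matched with coordinate $j$.
2. For each label $(i,k)$, choose one coordinate $z(i,k)$ with that label.
3. Form the matrix $Y$ whose $j$-th column is $\sum_i\boldsymbol e_{z(i,r_{i,j})}$. The sum is over those $i$ for which $r_{i,j}\ge1$ and $(i,r_{i,j})$ is not the label of coordinate $j$.
4. For $j=1,\ldots,n$, choose $t_j\in\{1,\gamma\}$ so that the $j$-th leading principal minor of $P=Y+\operatorname{diag}(t_1,\ldots,t_n)$ is nonzero.
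5. Return $P^{-1}B_wP$.

---

**Proposition 2.** *Algorithm 1 is correct and uses $O(n^3)$ arithmetic operations in $\mathbb K$. Moreover, if $\mathbb K=\mathbb Q$, all $p_j$ lie in $\mathbb Z[\lambda]$ and $G_w$ has a perfect matching, then an integer matrix of type $w$ realizes $\boldsymbol p$.*

*Proof.* The leading principal minors satisfy $\Delta_0=1$ and $\Delta_j=t_j\Delta_{j-1}+\sigma_j$, where $\sigma_j$ depends only on $Y$ and $t_1,\ldots,t_{j-1}$. If $\Delta_{j-1}\neq0$, only one value of $t_j$ gives $\Delta_j=0$. Hence step 4 is possible.

The diagonal of $Y$ is zero and $t_j\ne0$. So the $j$-th column of $P$ has a nonzero coordinate with label $(i,r_{i,j})$ whenever $r_{i,j}\ge1$, and all its nonzero coordinates are allowed for $j$. Lemma 1 and (1) give correctness. Step 4 is one Gaussian elimination, in which $t_j$ is chosen when the $j$-th pivot is reached. This gives the cost.

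In the integral case, the $f_i$ lie in $\mathbb Z[\lambda]$ by Gauss's lemma. The matrix $B_w$ is then integral, since $\lambda^{d_i}f_i^{s-k}=f_i^{s-k+1}-(f_i-\lambda^{d_i})f_i^{s-k}$. We change step 4 as follows. If $\Delta_{j-1}=\pm1$, two distinct integers $t_j$ give $\Delta_j\in\{1,-1\}$, and we choose a nonzero one. The resulting $P$ lies in $GL_n(\mathbb Z)$. ∎

Over $\mathbb F_2$ there is no element $\gamma$, and a further obstruction appears.

**Definition 2.** Let $a$ and $b$ be the exponents of $\lambda$ and $\lambda+1$ in $p_J$. The set $J$ is *exceptional* for $w$ if the following conditions all hold:

1. $\mathbb K=\mathbb F_2$ and $a,b\ge1$;
2. exactly one elementary divisor is divisible by $\lambda^a$, and exactly one by $(\lambda+1)^b$;
3. for each $j\in J$, we have $\lambda^a\mid p_j$ if and only if $(\lambda+1)^b\mid p_j$.

Put $\varepsilon_w(J)=1$ if $J$ is exceptional, and $\varepsilon_w(J)=0$ otherwise.

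**Theorem 3.** *Over any field, a list is realized by a matrix of type $w$ if and only if*

$$|J|\le\nu_w(J)-\varepsilon_w(J)\qquad\text{for all }J\subseteq[n].\tag{3}$$

*Proof.* Suppose first that $\mathbb K\ne\mathbb F_2$. If $A$ is a realization of type $w$, the vectors $\boldsymbol e_j$ with $j\in J$ lie in $\ker p_J(A)$, which gives (3). The converse follows from Hall's theorem and Proposition 2.

Now let $\mathbb K=\mathbb F_2$. Put $\Omega_j=\{\boldsymbol v\mid\pi_{B_w,\boldsymbol v}=p_j\}$, and let $W_J$ be the span of $\bigcup_{j\in J}\Omega_j$. By (1), we seek linearly independent vectors $\boldsymbol v_j\in\Omega_j$. Rado's theorem states that these exist if and only if $\dim W_J\ge|J|$ for all $J$. So it suffices to show that $W_J$ has codimension $\varepsilon_w(J)$ in $V_J=\ker p_J(B_w)$.

Take $a,b$ as in Definition 2. If $a\ge1$ and only one coordinate has the label belonging to $\lambda^a$, call that coordinate $x$. Define $y$ in the same way for $(\lambda+1)^b$. Either of them may fail to exist. Let $V'_J$ be spanned by the unit vectors in $V_J$ other than $\boldsymbol e_x$ and $\boldsymbol e_y$.

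We claim that $V'_J\subseteq W_J$. Let $\boldsymbol e_c\in V'_J$ have label $(i,k)$, and choose $j\in J$ with $r_{i,j}$ maximal. Some coordinate other than $c$ has label $(i,r_{i,j})$. Indeed, otherwise $c$ would be the only coordinate with that label, so $d_i=1$ and $c$ would be $x$ or $y$. For every factor $f_h$ of $p_j$ we can therefore choose a coordinate different from $c$ with label $(h,r_{h,j})$. Let $\boldsymbol v$ be the sum of the corresponding unit vectors. By Lemma 1, both $\boldsymbol v$ and $\boldsymbol v+\boldsymbol e_c$ lie in $\Omega_j$, and the claim follows.

The quotient $V_J/V'_J$ has as coordinates those of $x,y$ that exist. For $j\in J$, every vector of $\Omega_j$ has $x$-coordinate $1$ if $\lambda^a\mid p_j$, and $0$ otherwise. The same holds for $y$ and $(\lambda+1)^b$. Each of these coordinates equals $1$ for some $j\in J$. Hence $W_J$ maps onto the quotient, unless both coordinates exist and they agree for every $j\in J$. This is exactly the exceptional case, and the image is then the line spanned by $(1,1)$. ∎

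**Example 1.** Let $\boldsymbol p=(\lambda^2,\ \lambda(\lambda-1),\ \lambda(\lambda-1))$. There is only one type. Over $\mathbb Q$, Algorithm 1 with $\gamma=-1$ and $t_1=t_2=1$ gives

$$B_w=\begin{pmatrix}0&0&0\\1&0&0\\0&0&1\end{pmatrix},\qquad P=\begin{pmatrix}1&0&0\\0&1&1\\0&1&-1\end{pmatrix},\qquad A=\frac12\begin{pmatrix}0&0&0\\1&1&-1\\1&-1&1\end{pmatrix}.$$

Over $\mathbb F_2$, the set $J=\{2,3\}$ is exceptional and $\nu_w(J)=2$. Thus this list is realizable over every field except $\mathbb F_2$.

## 3. Packings for deciding realizability

In this section we eliminate the type from the criterion. Call a list *ordinary* if $\mathbb K\ne\mathbb F_2$, or if no entry is divisible by $\lambda(\lambda+1)$. An ordinary list has no exceptional sets. It is therefore realized in type $w$ exactly when $G_w$ has a perfect matching.

**Definition 3.** For each $(i,k)$ with $1\le k\le l_i$, take $d_i$ *slots* with label $(i,k)$. An index $j$ *fits* such a slot if $r_{i,j}\ge k$. An *$f_i$-block* is a set of $d_i$ indices $j$ with $f_i\mid p_j$, marked with the factor $f_i$. A *packing* fills all the slots with distinct indices that fit them, and partitions the remaining indices into blocks.

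**Theorem 4.** *An ordinary list is realized by a matrix with characteristic polynomial $f_1^{m_1}\cdots f_q^{m_q}$ if and only if it has a packing with exactly $m_i-l_i$ $f_i$-blocks for every $i$. In particular, it is realizable if and only if it has a packing.*

*Proof.* Let a realization have type $w$, and take a perfect matching of $G_w$. For each $(i,k)$, regard $d_i$ of the coordinates with that label as the slots. For fixed $i$ there remain $d_i(m_i-l_i)$ coordinates. The indices $j$ matched with them satisfy $f_i\mid p_j$, so they can be divided into $m_i-l_i$ blocks.

Conversely, suppose that a packing is given. Counting indices gives $\sum_i d_im_i=n$. So we can define a type $h$ by

$$h_{i,1}=m_i-l_i+1,\qquad h_{i,k}=1\quad(2\le k\le l_i).\tag{4}$$

Its coordinates can be identified with the slots, together with $d_i(m_i-l_i)$ further coordinates of label $(i,1)$ for each $i$. Matching the latter with the members of the $f_i$-blocks gives a perfect matching of $G_h$. ∎

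**Remark 1.** Suppose that all $p_j$ are squarefree. Then a packing exists exactly when each entry can be assigned to one of its irreducible factors so that the number of entries received by each $f_i$ is a positive multiple of $d_i$. This number is $d_im_i$, and the $m_i$ determine the type.

**Proposition 5.** *An ordinary list in which every entry has a root in $\mathbb K$ is realizable if and only if*

$$\deg p_{[n]}-\deg p_J\le n-|J|\qquad\text{for all }J\subseteq[n].\tag{5}$$

*Proof.* Every index forms a block by itself, so we only need to fill the slots. By Hall's theorem, this is impossible exactly when there are a set $J$ and more than $n-|J|$ slots that no index of $J$ fits. The slots that no index of $J$ fits are those with $f_i^k\nmid p_J$. There are $\deg p_{[n]}-\deg p_J$ of them. ∎

Blocks of size two can be treated as edges of a graph. Larger blocks cause no difficulty if their number can be fixed in advance, and the following condition ensures this.

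**Definition 4.** A list is *tame* if every entry with an irreducible factor of degree at least three either has a root in $\mathbb K$ or is a power of that factor.

Put $N_{i,k}=\{j\mid r_{i,j}\ge k\}$. Let $R$ be the set of indices $j$ such that $p_j$ has a root in $\mathbb K$.

---

**Algorithm 2.** Deciding realizability of a tame list

**Input:** the table of an ordinary tame list.

**Output:** whether the list is realizable.

1. If $\deg p_{[n]}>n$, return "no". Otherwise create the slots of Definition 3.
2. For each $i$ with $d_i\ge3$, let $H_i=\{j\mid p_j\text{ is a power of }f_i\}$, and calculate
$$c_i=\max\Bigl\{0,\ \max_{1\le k\le l_i}\bigl(d_i(l_i-k+1)-|H_i\cap N_{i,k}|\bigr)\Bigr\},\qquad \mu_i=\Bigl\lceil\frac{|H_i|+c_i}{d_i}\Bigr\rceil.$$
Add $d_i(\mu_i-l_i)$ slots with label $(i,1)$.
3. If there are now more than $n$ slots, return "no".
4. Form a graph $\Gamma$ on the indices and the slots. Join each index to the slots it fits. Join two indices if their polynomials share an irreducible quadratic factor.
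5. Return "yes" if $\Gamma$ has a matching covering every vertex outside $R$, and "no" otherwise.

---

**Proposition 6.** *Algorithm 2 is correct and runs in polynomial time.*

*Proof.* A set $S\subseteq N_{i,1}$ can be used up exactly by the original slots of $f_i$ and some $f_i$-blocks if and only if

$$d_i\text{ divides }|S|,\qquad |S\cap N_{i,k}|\ge d_i(l_i-k+1)\quad(1\le k\le l_i).\tag{6}$$

Necessity follows by counting slots. For sufficiency, fill the slots in decreasing order of $k$.

Let $d_i\ge3$. The term $k=1$ in the definition of $c_i$ shows that $\mu_i\ge l_i$. Suppose that a packing exists, and let $S_i$ be the set of indices used by $f_i$. Clearly $H_i\subseteq S_i$, and tameness gives $S_i\setminus H_i\subseteq R$. By (6), $|S_i\setminus H_i|\ge c_i$, and hence $|S_i|\ge d_i\mu_i$.

We shrink $S_i$ to $d_i\mu_i$ elements. Keep $H_i$, together with the $d_i\mu_i-|H_i|\ge c_i$ elements of $S_i\setminus H_i$ having the largest values of $r_{i,j}$. Fix $k$. If no element of $N_{i,k}$ was discarded, the $k$-th inequality in (6) is unchanged. Otherwise all retained elements of $S_i\setminus H_i$ lie in $N_{i,k}$, and the inequality follows from the definition of $c_i$. The discarded indices lie in $R$, so they become blocks of size one.

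Thus, if a packing exists, there is one with exactly $\mu_i-l_i$ $f_i$-blocks for every $i$ with $d_i\ge3$. Put the members of these blocks in the added slots, regard the blocks of size two as edges, and leave the blocks of size one uncovered. This gives a matching as in step 5. Reversing the procedure turns any such matching into a packing. Correctness now follows from Theorem 4.

To carry out step 5, add one new vertex to $R$ if the number of vertices is odd, and then join all pairs of vertices of $R$. The required matching exists if and only if the enlarged graph has a perfect matching. This graph has at most $2n+1$ vertices, so the algorithm of Edmonds (1965) decides the question in polynomial time. ∎

**Remark 2.** The matching found in step 5 supplies the type (4) and a perfect matching of its graph. For $\mathbb K\ne\mathbb F_2$, Algorithm 1 then constructs a realization from the factors $f_i$.

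## 4. Complexity of the realization problem

We now show that the packing problems above are as general as they appear. An *exact cover* of a finite set $U$ by a family $\mathcal F$ is a subfamily that partitions $U$.

**Lemma 7.** *Let $\mathbb K\neq\mathbb F_2$, and let $\mathcal F$ be a family of nonempty sets with finite nonempty union $U$. Let $f_F$ $(F\in\mathcal F)$ be distinct monic irreducible polynomials with $\deg f_F=|F|$. Form the list consisting of $\prod_{F\ni u}f_F$ for each $u\in U$, and of $|F|$ copies of each $f_F$. The similarity classes containing a realization of this list correspond bijectively to the exact covers.*

*Proof.* We apply Remark 1. The factor $f_F$ receives its $|F|$ copies and at most $|F|$ other entries. So it receives either all or none of the entries belonging to the elements of $F$. The sets $F$ that receive all of them form an exact cover, and every exact cover arises in this way. The exponent of $f_F$ in the characteristic polynomial is two if $F$ is in the cover, and one otherwise. ∎

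**Example 2.** Let $\mathbb K$ be real closed, and let $\mathcal F$ be the edge set of a graph without isolated vertices. Take the polynomials $f_F$ from $\lambda^2+1,\lambda^2+2,\ldots$. The list of Lemma 7 is realizable over $\mathbb K$ if and only if the graph has a perfect matching. Over the algebraic closure it is always realizable, because the two copies of $f_F$ fill the slots of its two linear factors.

For hardness, two irreducible factors in each entry are enough. We use *bounded three-dimensional matching*. Its input consists of three disjoint sets of equal size and a family of triples, each having one element from each set, with no element in more than three triples. It is NP-complete to decide whether the triples contain an exact cover (Garey and Johnson, 1979, problem SP1). Let $N$ denote the total number of elements and triples.

**Proposition 8.** *Let $d\ge3$ and $d'\ge2$. Suppose that we are given an instance of bounded three-dimensional matching, $2dN$ monic irreducible polynomials $f$ of degree $d$, and $dN$ monic irreducible polynomials $g$ of degree $d'$, all distinct. Then one can construct a list of length $O(dd'N)$, with entries of the forms $f$, $g$ and $fg$, that is realizable if and only if the instance has an exact cover.*

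*Proof.* Replace every element of the third set by $d-2$ copies, in the ground set and in every triple. We obtain an equivalent exact cover problem $(U,\mathcal F)$ in which all sets have size $d$ and every element lies in at most three sets.

Choose distinct polynomials $f_u$ for $u\in U$ and $f_F$ for $F\in\mathcal F$ of degree $d$, and $g_{u,F}$ of degree $d'$ for each incidence $u\in F$. The list consists of:

- the two entries $f_ug_{u,F}$ and $f_Fg_{u,F}$, and $d'-1$ copies of $g_{u,F}$, for each incidence;
- $d-1$ copies of each $f_u$;
- $d$ copies of each $f_F$.

The entries are squarefree and have no linear factors, so Theorem 4 and Remark 1 apply over every field.

The factor $g_{u,F}$ receives $d'-1$, $d'$ or $d'+1$ entries. As $d'\ge2$, its condition holds exactly when it receives one of its two product entries and not the other. The other one goes to $f_u$ or to $f_F$. We say accordingly that the incidence is *given* to $u$ or to $F$.

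If $s$ incidences are given to $u$, then $f_u$ receives $d-1+s$ entries, where $0\le s\le3$. As $d\ge3$, this is a positive multiple of $d$ exactly when $s=1$. If $s$ incidences are given to $F$, then $f_F$ receives $d+s$ entries, where $0\le s\le d$. This is a multiple of $d$ exactly when $s=0$ or $s=d$.

In a valid assignment, therefore, the sets that are given no incidence form an exact cover. Conversely, from an exact cover we get a valid assignment by giving the incidence $u\in F$ to $u$ if $F$ is in the cover, and to $F$ otherwise. ∎

The next lemma is a standard consequence of the theorem of Artin and Schreier (1927): a field whose algebraic closure is a finite proper extension is real closed.

**Lemma 9.** *A field that is neither algebraically closed nor real closed has an irreducible polynomial of degree at least three. An infinite field with one irreducible polynomial of degree $d\ge2$ has infinitely many monic ones of that degree.*

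*Proof.* Suppose that all irreducible polynomials have degree at most two. Then $\mathbb K$ is perfect, since in characteristic $\ell>0$ the polynomial $\lambda^{\ell^2}-a$ is irreducible whenever $a$ is not an $\ell$-th power. By the primitive element theorem, every finite extension has degree at most two. Hence so does the algebraic closure, and $\mathbb K$ is algebraically closed or real closed.

For the second statement, let $f$ be monic and irreducible of degree $d\ge2$. The polynomials $c^df(\lambda/c)$ with $c\ne0$ are monic and irreducible. Their constant terms $c^df(0)$ take infinitely many values. ∎

**Theorem 10.** *Fix a field $\mathbb K$, and consider the problem of deciding from its table whether a list over $\mathbb K$ is realizable.*

1. *If $\mathbb K$ is algebraically closed, realizability is equivalent to (5). It is decided in polynomial time by one bipartite matching computation.*
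2. *If $\mathbb K$ is real closed, it is decided in polynomial time by one matching computation in a general graph.*
3. *For every other field it is NP-complete, even for lists whose entries are squarefree and have at most two irreducible factors.*

*Proof.* Part 1 follows from Proposition 5 and its proof. Over a real closed field all irreducible polynomials have degree at most two. Every list is then tame, and part 2 follows from Proposition 6.

For part 3, we first show membership in NP. We may assume $\deg p_{[n]}\le n$. If $\mathbb K\ne\mathbb F_2$, a packing is a certificate. Over $\mathbb F_2$, condition (3) is symmetric in the two linear polynomials, so the answer still depends only on the table. A certificate then consists of the factors $f_i$ and a matrix $A$, and it can be checked in polynomial time.

If $\mathbb K$ is infinite, Lemma 9 provides infinitely many monic irreducible polynomials of some fixed degree $d\ge3$. Hardness follows from Proposition 8 with $d'=d$.

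If $\mathbb K$ is finite, take the least $d\ge3$ with $|\mathbb K|^d\ge6d^2N$, so that $d=O(\log N)$. There are at least $|\mathbb K|^d/(2d)\ge3dN$ monic irreducible polynomials of degree $d$ (Shoup, 2009, Chapter 19). Proposition 8 with $d'=d$ again gives a polynomial reduction. ∎

Over an infinite field we can also say which factorizations cause the difficulty.

**Theorem 11.** *Let $\mathbb K$ be infinite. Let $\mathcal C$ be a set of monic nonconstant polynomials, closed under taking monic nonconstant divisors, in which membership depends only on the degrees and multiplicities of the irreducible factors. Realizability of lists with entries in $\mathcal C$ is NP-complete if $\mathcal C$ contains a product $fg$ of distinct irreducible polynomials with $\deg f\ge3$ and $\deg g\ge2$. Otherwise it is decidable in polynomial time.*

*In particular, over $\mathbb Q$ the problem is decidable in polynomial time for entries of degree at most four, and is NP-complete for entries of degree at most five.*

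*Proof.* If $\mathcal C$ contains such a product, it contains all the entries used in Proposition 8 for $d=\deg f$ and $d'=\deg g$. Lemma 9 supplies enough irreducible polynomials, and packings are certificates.

If $\mathcal C$ contains no such product, a member with an irreducible factor $f$ of degree at least three has no irreducible factors other than $f$ and linear ones. So all the lists are tame, and Proposition 6 applies.

The last statement follows because the least degree of such a product over $\mathbb Q$ is five. ∎

**Remark 3.** Over $\mathbb Q$ and over a fixed finite field, the results for these fields also hold when the polynomials are given by their coefficients, since factorization takes polynomial time (Lenstra et al., 1982; Berlekamp, 1967). Over $\mathbb Q$ the reductions can use the Eisenstein polynomials $\lambda^d-(4t+2)$ with $t=0,1,2,\ldots$. Over a finite field the required polynomials can be enumerated, because $|\mathbb K|^d$ is polynomial in $N$. By Proposition 2, the threshold between degrees four and five also holds for realizing lists in $\mathbb Z[\lambda]$ by integer matrices.

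## 5. Uniqueness and row vectors

We next ask whether the list determines the matrix up to similarity. The algorithm of Tajima et al. (2018a) takes $\chi_A$ as an input, and the difficulty of the question depends on whether $\chi_A$ is known.

Let $\chi_A=\prod_i f_i^{m_i}$, and let $h$ be the type (4). For each $i$, its elementary divisors are $f_i^{l_i}$ and $m_i-l_i$ further copies of $f_i$. For each $i$ with $l_i\ge2$ and $m_i\ge l_i+2$, let $h^{(i)}$ be the type obtained by replacing two of these copies by $f_i^2$.

**Proposition 12.** *Suppose that the list of $A$ is ordinary. This list and $\chi_A$ determine $A$ up to similarity if and only if none of the graphs $G_{h^{(i)}}$ has a perfect matching.*

*Proof.* By the proof of Theorem 4, the list has a realization of type $h$. A perfect matching of some $G_{h^{(i)}}$ therefore gives a second class.

Conversely, suppose that a type $w\ne h$ with the same characteristic polynomial has a realization. Then $w_{i,2}\ge2$ for some $i$, so $h^{(i)}$ is defined, and $h^{(i)}_{s,k}\le w_{s,k}$ for all $s$ and all $k\ge2$. Thus the labels of $h^{(i)}$ arise from those of $w$ by changing some labels $(s,k)$ to $(s,1)$. This only adds edges to $G_w$, so a perfect matching remains. ∎

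**Proposition 13.** *Given $A\in\mathbb Q^{n\times n}$, it is coNP-complete to decide whether every rational matrix with the same list is similar to $A$.*

*Proof.* The table and the type of $A$ can be calculated in polynomial time by linear algebra and factorization. A different type $w$, with a perfect matching of $G_w$, certifies a negative answer.

For hardness, take an instance $(U,\mathcal F)$ of the exact cover problem, which is NP-complete. We may assume that $U\ne\emptyset$ and that neither $U$ nor $\emptyset$ belongs to $\mathcal F$. Apply Lemma 7 to $\mathcal F\cup\{U\}$, with the polynomials of Remark 3. The cover $\{U\}$ gives a type and a perfect matching. Algorithm 1 with $\gamma=-1$ constructs a realization $A$ in polynomial time, since the entries of $P$ are $0$ and $\pm1$. By Lemma 7, a second similarity class occurs if and only if $\mathcal F$ contains an exact cover. ∎

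The minimal annihilating polynomials of the unit row vectors form the list of the transpose $A^{\mathsf T}$. Prescribing both lists leads to a problem of a different kind, even if all entries split into linear factors. We use the known relation between matroid representations and the ranks of incidence patterns (see Deaett and Grace, 2025).

**Proposition 14.** *Let $\mathbb K$ be infinite, and let $M$ be a simple matroid of rank three with $s$ points and $t$ lines. There are explicit lists $\boldsymbol p$ and $\boldsymbol p^*$ of length $n=s+t+3$, whose entries are products of distinct linear factors, with the following property. There is a matrix $A$ realizing $\boldsymbol p$ such that $A^{\mathsf T}$ realizes $\boldsymbol p^*$ if and only if $M$ is representable over $\mathbb K$.*

*Proof.* Let $C$ be the $s\times t$ matrix with entry $0$ if the point lies on the line, and $1$ otherwise. Writing $\mathbf 1$ for blocks of ones, put

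$$S=\begin{pmatrix}I_s&\mathbf 1&0\\0&I_3&\mathbf 1\\0&0&I_t\end{pmatrix},\qquad T=\begin{pmatrix}I_s&\mathbf 1&C\\0&I_3&\mathbf 1\\0&0&I_t\end{pmatrix}.$$

Choose distinct $a_1,\ldots,a_n\in\mathbb K$, and let

$$p_j=\prod_{i:\,S_{ij}=1}(\lambda-a_i),\qquad p_j^*=\prod_{i:\,T_{ji}=1}(\lambda-a_i).$$

A realization of $\boldsymbol p$ has all the $a_i$ as eigenvalues, so it has the form $A=P^{-1}\operatorname{diag}(a_1,\ldots,a_n)P$. By (1), $A$ realizes $\boldsymbol p$ exactly when $P$ has the same support as $S$. Likewise, $A^{\mathsf T}$ realizes $\boldsymbol p^*$ exactly when $P^{-1}$ has the same support as $T$.

Let $P$ have the support of $S$, with diagonal blocks $D_1,D_2,D_3$ and superdiagonal blocks $X,Z$. All blocks of $P^{-1}$ other than the upper right one automatically have the required support. That block is $D_1^{-1}XD_2^{-1}ZD_3^{-1}$.

Regard the rows of $XD_2^{-1}$ as vectors of $\mathbb K^3$ attached to the points, and the columns of $Z$ as linear forms attached to the lines. The lists are then realizable exactly when such vectors and forms exist, with all coordinates nonzero, so that each form vanishes precisely on the points of its line.

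Suppose that they exist. Three collinear points are annihilated by a nonzero form, so their vectors are dependent. For three noncollinear points, the forms of the three joining lines give a nonsingular diagonal matrix of values, so their vectors are independent. Hence the vectors represent $M$.

Conversely, a representation of $M$ supplies nonzero vectors and forms with the right vanishing. Since $\mathbb K$ is infinite, a generic change of basis makes all their coordinates nonzero. ∎

**Remark 4.** Real representability of matroids of rank three is complete for the existential theory of the reals (Kim et al., 2024), and removing loops and parallel elements does not affect representability. The problem with two lists over $\mathbb R$ is therefore hard for that theory, whereas either list alone is tested in polynomial time.

## 6. Concluding remarks

The lists of unit minimal annihilating polynomials have been characterized in every similarity class over every field. For ordinary lists, a prescribed similarity class or characteristic polynomial leads to a bipartite matching problem. When the characteristic polynomial is free, each irreducible factor must take up indices in multiples of its degree. This divisibility condition accounts for the three cases of Theorem 10.

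The results also bear on the use of these polynomials in computation. Over any field other than $\mathbb F_2$, Algorithm 1 produces test matrices with any admissible combination of list and Jordan structure. Proposition 12 identifies the ordinary lists that, together with the characteristic polynomial, already fix the Jordan structure. For the other ordinary lists, some further computation with the matrix, such as the elimination of Tajima et al. (2025), cannot be avoided.
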